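\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,float}
\usepackage[top=2.3cm,bottom=2.5cm,left=2.1cm,right=2.1cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Robust State Tracking by Test-Time Training with Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test-time training layer stores its past in a parameter vector, which it updates by one gradient step per token. We ask whether such layers, with convex inner losses, can track a finite automaton on inputs of any length when the memory is perturbed by up to $\delta$ at every step. Earlier universal constructions allow no perturbation, and the known obstruction for convex losses requires smoothness. We consider losses whose gradient is $\alpha$-H\"older continuous with constant $L$, and step sizes at most $\eta$. The answer is governed by $\kappa=\eta L/\delta^{1-\alpha}$. If $\kappa<2$, no stack of any depth or width retains a single bit indefinitely. If $\kappa\ge400$, one layer of dimension $O(\log n)$ tracks every automaton with $n$ states, and for $\alpha<1$ the capacity of a memory of total dimension $d\ge4$ is $\Theta(d\log\kappa)$ bits. For smooth losses the threshold is exactly $\eta=2/L$. We also prove that the gated delta rule robustly tracks every automaton, at arbitrarily small step sizes, once its squared loss is replaced by the $\ell_p$ loss with any $1\le p<2$. The tolerated perturbation has order $\eta^{1/(2-p)}$, which is optimal. Under Gaussian noise, giving up smoothness raises the reliable input length from polynomial to exponential in the inverse noise level.
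\end{abstract}

\parindent=0cm
\parskip=3pt

\section{Introduction}

Many recent alternatives to attention are recurrent layers that learn while they read. The hidden state is the parameter of a small model, each token defines a loss, and the state is updated by a gradient step on that loss. This design is known as test-time training \cite{sun}. The squared regression loss gives the delta rule \cite{schlag}, and adding a forget gate gives the gated delta rule \cite{yang}. Other inner losses, among them the $\ell_p$ and Huber losses, were proposed in \cite{miras}.

The usual theoretical test of such a layer is state tracking: the model reads a word and must report the current state of a finite automaton \cite{merrill,sarrof}. Parity and the composition of permutations are the standard examples. A solution is useful on long inputs only if it survives the errors made along the way, such as rounding of the state or slightly inaccurate weights. The layer must therefore remove errors as fast as they arrive, and still keep different automaton states apart. Classical recurrent networks achieve this with saturating activations \cite{omlin}.

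We study whether a gradient step on a \emph{convex} loss can achieve it. The memory evolves as
\[
w_t=u_t-\eta_t\,\partial\ell_t(u_t)+\xi_t,\qquad u_t=\lambda_tw_{t-1},
\]
where the convex loss $\ell_t$, the step size $\eta_t\le\eta$ and the gate $\lambda_t\in[0,1]$ are computed from the input of the layer. The vector $\xi_t$ is an arbitrary perturbation of norm at most $\delta$. The output must be correct at all times.

Earlier work approaches this question from two sides. On the positive side, \cite{grazzi} showed that products of delta-rule transitions recognize every regular language if the step size may reach the value $2/L$, where an update is a reflection. The works \cite{siems,peng} gave related constructions of constant depth. These results assume an unperturbed state, and \cite{chung} showed that affine recurrences cannot correct errors in the directions that separate the states they preserve. Online gradient descent on the hinge loss can simulate general computations \cite{crw}, again without perturbations. On the negative side, \cite[Theorem 7]{strict} proved that bounded stacks of strictly stable layers with convex losses and no momentum encode only aperiodic automata, which excludes parity. That argument uses the fact that a stable step on a smooth convex loss is an averaged map. Together, these results leave open whether the obstacle is convexity or smoothness. To our knowledge, no convex inner loss was known to track general automata under persistent perturbations.

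We settle this question and quantify the answer. We consider convex losses satisfying
\[
\|\partial\ell(w)-\partial\ell(w')\|\le L\|w-w'\|^{\alpha},\qquad\alpha\in[0,1],
\]
and show that the relevant quantity is $\kappa=\eta L/\delta^{1-\alpha}$. For $\kappa<2$ every stack can be made to forget all but its last few tokens. Once $\kappa$ exceeds an absolute constant, a single layer tracks every automaton. For $\alpha<1$ we determine the number of bits that can be tracked, up to a factor depending only on $\alpha$. For $\alpha=1$ we find the exact threshold, so smooth losses correct errors only beyond the classical stability limit $2/L$. Non-smooth losses correct sufficiently small errors at every step size. This does not require a specially designed loss: one rank-one step per token on the $\ell_p$ regression loss suffices, for every $p\in[1,2)$. Table \ref{tab} compares these results with earlier ones.

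The analysis rests on the approximate non-expansiveness of gradient steps, a tool developed for the stability and privacy of stochastic gradient descent \cite{bassily,leiying,wang}. It says that a step increases a squared distance by at most an amount $h$ of order $(\eta L)^{2/(1-\alpha)}$. Perturbations can push two trajectories together, and this increase is the only means of pushing them apart. Comparing the two effects gives our upper bounds. Our constructions show that the increase can be used. A convex loss cannot have two isolated minimizers, so we never let the memory rest: the code of the automaton state moves between orthogonal registers and is cleaned each time it moves.

\begin{table}[H]
\centering\small
\begin{tabular}{|c|cccc|}
\hline
\textbf{Reference}&\textbf{Inner loss}&\textbf{Step size}&\textbf{Perturbation}&\textbf{Automata tracked}\\
\hline
\cite{grazzi,siems}&squared&up to $2/L$&none&all\\
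\hline
\cite[Thm.~7]{strict}&smooth convex&strictly stable&none&only aperiodic ones\\
\hline
Theorem \ref{thm:upper}&smooth convex&$\eta\le2/L$&any $\delta>0$&only those needing no memory\\
Theorem \ref{thm:lower}&smooth convex&any $\eta>2/L$&any $\delta>0$&all\\
Theorem \ref{thm:upper}&$\alpha$-H\"older convex&$\kappa<2$&$\delta$&only those needing no memory\\
Corollary \ref{cor:cap}&$\alpha$-H\"older convex, $\alpha<1$&$\kappa\ge400$&$\delta$&all, up to $\kappa^{\Theta(d)}$ states\\
Theorem \ref{thm:lp}&$\ell_p$ regression, $p<2$&any $\eta>0$&$\Theta(\eta^{1/(2-p)})$&all\\
\hline
\end{tabular}
\caption{State tracking by gradient steps on convex losses. Here $\kappa=\eta L/\delta^{1-\alpha}$ and $d$ is the total dimension of the memory. An automaton needs no memory if its state is determined by the position and a bounded number of recent tokens. The constants in the last row depend on $p$ and the automaton.}\label{tab}
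\end{table}

\textbf{Organization of the Paper.} Section \ref{sec:main} defines the model and states the theorems. Section \ref{sec:proofs} contains their proofs, and Section \ref{sec:conclusion} lists what remains open.

\section{Problem Formulation and Main Results}\label{sec:main}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm. A convex function $\ell$ on a Euclidean space, with a fixed choice of subgradient $\partial\ell$, is \emph{$\alpha$-H\"older smooth with parameter $L$} if $\|\partial\ell(w)-\partial\ell(w')\|\le L\|w-w'\|^\alpha$ for all $w\ne w'$.

An automaton $\A$ consists of a finite alphabet $\Sigma$, states $Q=\{1,\dots,n\}$, an initial state $q_0$, and maps $\pi_x:Q\to Q$ for $x\in\Sigma$. Its state after a word is $q(x_1\cdots x_t)=\pi_{x_t}\circ\dots\circ\pi_{x_1}(q_0)$.

\begin{definition}[Stack of memories]\label{def:stack}
A stack with parameters $(\alpha,L,\eta)$ and window $\omega\ge1$ has $N$ memories $w^j\in\W^j$ with fixed initial values. Each $\W^j\subseteq\R^{d_j}$ is closed and convex, and may be the whole space. The total dimension is $d=\sum_jd_j$. At time $t$, for $j=1,\dots,N$ in this order,
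\begin{equation}\label{eq:update}
w^j_t=\proj_{\W^j}\big(G^j_t(w^j_{t-1})+\xi^j_t\big),\qquad G^j_t(w)=\lambda w-\eta'\,\partial\ell(\lambda w).
\end{equation}
Here $\lambda\in[0,1]$, $\eta'\in[0,\eta]$, and $\ell$ is convex and $\alpha$-H\"older smooth with parameter $L$. The \emph{control} $(\lambda,\eta',\ell)$ is a function of $t$, the last $\omega$ tokens, and the last $\omega$ values of memories $1,\dots,j-1$. The output is a function of $t$, the last $\omega$ tokens, and the last $\omega$ values of all memories. These functions are measurable and otherwise arbitrary. The stack is \emph{plain} if $\omega=1$ and none of them depends on $t$.
\end{definition}

Windows include the current time and are padded with a blank symbol before time $1$. The definition allows positional encodings, short convolutions, residual connections and arbitrary networks between layers. The heads of a layer count as separate memories. As in the architectures above, a memory does not choose its own control.

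\begin{definition}[Robust tracking]
A stack tracks $\A$ \emph{with tolerance $\delta$} if it outputs $q(x_1\cdots x_t)$ at every time $t\ge1$, for every input and all perturbations satisfying $\|\xi^j_t\|\le\delta$.
\end{definition}

The next quantity measures how much an automaton must remember indefinitely.

\begin{definition}[Persistence]
The persistence $\nu(\A)$ is the largest $\nu$ for which there are words $x^{(1)},\dots,x^{(\nu)}$ of equal length and an infinite word $y$ such that the states $q(x^{(i)}y_1\cdots y_t)$, $i=1,\dots,\nu$, are distinct for every $t\ge0$.
\end{definition}

The automaton that multiplies elements of a finite group has persistence equal to the order of the group. Parity has persistence $2$, and so has the aperiodic automaton with the tokens set, reset and hold.

If $\nu(\A)=1$, then the state is determined by $t$ and the last $n^2$ tokens. Indeed, suppose two words of equal length share their last $n^2$ tokens and reach different states. Some pair of distinct states then repeats along the common suffix, and repeating that loop shows $\nu(\A)\ge2$. An automaton of persistence $1$ therefore needs no memory beyond a window.

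For $\delta>0$ and $\alpha<1$ we set
\begin{equation}\label{eq:h}
\kappa=\frac{\eta L}{\delta^{1-\alpha}},\qquad
h=\frac{1-\alpha}{1+\alpha}\big(2^{-\alpha}\eta L\big)^{\frac2{1-\alpha}}
=\frac{1-\alpha}{1+\alpha}\cdot4\delta^2\Big(\frac\kappa2\Big)^{\frac2{1-\alpha}}.
\end{equation}
For $\alpha=1$ we set $\kappa=\eta L$, with $h=0$ if $\kappa\le2$ and $h=\infty$ otherwise.

\begin{lemma}[Approximate non-expansiveness \cite{hardt,leiying,wang}]\label{lem:nonexp}
Every map $G$ of the form in \eqref{eq:update} satisfies
\[
\|G(w)-G(w')\|^2\le\|w-w'\|^2+h\qquad\text{for all }w,w'.
\]
\end{lemma}

The case $\alpha=1$ is classical, and the case $\alpha<1$ is due to \cite{leiying}. We use the form given in \cite{wang}. Since we need it for all step sizes, the Appendix includes a proof.

\subsection{Main Results}

We first bound what any stack can retain, and then give matching constructions. After that we turn to the $\ell_p$ regression loss and to Gaussian noise.

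\subsubsection{Limits of Convex Memories}

\begin{theorem}\label{thm:upper}
Suppose that a stack with parameters $(\alpha,L,\eta)$ and total dimension $d$ tracks $\A$ with tolerance $\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\kappa<2$, or if $\kappa=2$ and $\alpha>0$, then $\nu(\A)=1$.
\item If $\alpha<1$, then $\nu(\A)\le\big(3+4(\kappa/2)^{2/(1-\alpha)}\big)^d$.
\end{enumerate}
\end{theorem}

\begin{remark}
Neither part assumes that the memories are bounded. Thus (b) is not a count of the available numerical precision: a larger range of values does not help. For $\alpha=1$, part (a) covers all $\eta\le2/L$, including the reflections used in \cite{grazzi,siems}. It also excludes aperiodic automata of persistence $2$, which the noiseless result in \cite[Theorem 7]{strict} permits.
\end{remark}

\subsubsection{Tracking with a Single Convex Memory}

\begin{theorem}\label{thm:lower}
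Let $\A$ have $n$ states and any finite alphabet, and let $\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $\alpha\in[0,1]$, $\kappa\ge200$, $d\ge4$ and $n\le(\kappa/200)^{(d-3)/4}$. Then a plain stack with one memory in $\R^d$ tracks $\A$ with tolerance $\delta$. It uses the constant step size $\eta$ and no gate, and its memory stays in the ball of radius $\kappa\delta/2$.
\item Let $\alpha=1$ and $\eta>2/L$. Then a stack with one memory in $\R^{2n}$ tracks $\A$ with tolerance $\delta$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:upper}(a) and \ref{thm:lower}(b) give an exact dichotomy for smooth losses at $\eta=2/L$. For non-smooth losses we obtain the capacity, by applying Theorem \ref{thm:upper}(b) to cyclic groups.

\begin{corollary}[Capacity]\label{cor:cap}
Let $\alpha<1$, $\kappa\ge400$ and $d\ge4$. Let $n^*$ be the largest $n$ such that every automaton with $n$ states is tracked with tolerance $\delta$ by some stack of total dimension $d$. Then
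\[
\frac{d-3}4\log\frac\kappa{200}\le\log(n^*+1),\qquad
\log n^*\le d\log\Big(3+4(\kappa/2)^{\frac2{1-\alpha}}\Big).
\]
In particular $\log(n^*+1)=\Theta(d\log\kappa)$, with constants depending only on $\alpha$.
\end{corollary}

\begin{remark}
The lower bound uses one plain memory. Depth, gates, windows and positional information therefore increase the capacity by at most a constant factor. The constant $2$ in Theorem \ref{thm:upper}(a) is also sharp for $\alpha=0$. The loss $\frac L2|w|$ gives the update $w\mapsto\lambda w-\frac{\eta L}2\sign(w)$. If $\kappa>2$ and $\lambda>0$ is small, the sign of a memory started near $\pm\eta L/2$ alternates under all admissible perturbations. Together with the parity of $t$, it retains one bit forever.
\end{remark}

\subsubsection{Tracking with the \texorpdfstring{$\ell_p$}{lp} Delta Rule}

The losses in Theorem \ref{thm:lower} are designed for the automaton. We now fix the loss to be $\frac1p|\langle k,w\rangle-v|^p$, with a key $k$ satisfying $\|k\|\le1$ and a value $v\in\R$. It is H\"older smooth with $\alpha=p-1$ and $L=2^{2-p}$. With $\psi(r)=|r|^{p-1}\sign(r)$, the update is
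\begin{equation}\label{eq:lp}
w_t=u_t-\eta_t\,\psi\big(\langle k_t,u_t\rangle-v_t\big)k_t+\xi_t,\qquad u_t=\lambda_tw_{t-1},\quad\eta_t\in[0,\eta].
\end{equation}
We call this an \emph{$\ell_p$ memory}. For $p=2$ it is one row of the gated delta rule \cite{yang}. By Theorem \ref{thm:upper}(a), that rule retains nothing robustly for any $\eta\le2$.

\begin{theorem}\label{thm:lp}
Let $1\le p<2$ and $\eta>0$, and let $\A$ have $n$ states.
\begin{enumerate}[label=(\alph*)]
\item One $\ell_p$ memory in $\R^{3n}$, whose controls depend on the last $2n$ tokens and on $t\bmod3n$, tracks $\A$ with tolerance
\[
\delta=\Big(\frac{(2-p)^2\,\eta}{2^{16}\,n^6}\Big)^{\frac1{2-p}}.
\]
\item A plain stack of four $\ell_p$ memories, three of them scalar, tracks $\A$ with tolerance $c\,\eta^{1/(2-p)}$. The constant $c>0$ depends only on $p$, $n$ and $|\Sigma|$.
\end{enumerate}
In both cases the memories remain bounded, and each is read through a single linear query.
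\end{theorem}

\begin{remark}
The dependence on $\eta$ is optimal, since Theorem \ref{thm:upper}(a) rules out $\delta>\eta^{1/(2-p)}$ whenever $\nu(\A)\ge2$. In part (b), two of the scalar memories run in parallel, so the depth is three. The controls take finitely many values, and each query result lies in one of finitely many separated intervals. The maps between layers can therefore be computed exactly by ReLU networks. We do not bound the size of these networks, and our proof gives no polynomial bound on $1/c$.
\end{remark}

\subsubsection{Tracking under Gaussian Noise}

Now let the perturbations be independent with law $\mathcal N(0,\sigma^2I)$. Bounded analog networks eventually forget under such noise \cite{maass}, so the question is how long they last. The \emph{reliable length} $\tau$ of a stack is the supremum of all $t$ such that, on every input, each of the first $t$ outputs is correct with probability at least $2/3$.

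\begin{theorem}\label{thm:gauss}
Let $\A$ have $n$ states and $\nu(\A)\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $h<\infty$ and that every $\W^j$ has diameter at most $D>0$. With $T=\lceil D^2/(\sigma^2+h)\rceil$,
\[
\tau\le n^2+18N(T+\omega)\,(e^2T)^{h/(2\sigma^2)}.
\]
\item Let $\alpha<1$, $\delta=(\eta L/400)^{1/(1-\alpha)}$ and $d=3+\lceil4\log_2n\rceil$. If $\delta\ge2\sigma\sqrt d$, then one plain memory in a ball of diameter $400\delta$ in $\R^d$ achieves
\[
\tau\ge\Big\lfloor\tfrac13\exp\big(\delta^2/(8\sigma^2)\big)\Big\rfloor.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For stable steps on smooth losses $h=0$, so $\tau=O(ND^2/\sigma^2)$ as $\sigma\to0$. For fixed $\alpha<1$ and $D=400\delta$, both $h$ and $D^2$ have order $\delta^2$. The two parts then show that the best value of $\log\tau$ is $\Theta\big((\eta L)^{2/(1-\alpha)}/\sigma^2\big)$ as $\sigma\to0$.
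\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proofs on the Limits of Convex Memories}

Fix words $x^{(i)}$ and $y$ as in the definition of $\nu=\nu(\A)$, and let run $i$ be the run of the stack on $x^{(i)}y$. We apply no perturbation until the token window lies inside $y$. From then on, we say that a set of runs \emph{agrees below $j$} if the last $\omega$ values of memories $1,\dots,j-1$ coincide in these runs.

If those memories receive no further perturbation, the runs continue to agree below $j$. They then apply the same maps $G_t=G^j_t$ to memory $j$. If we also make memory $j$ coincide and wait $\omega$ steps, the runs agree below $j+1$. Runs that agree below $N+1$ have the same output. Hence no two of our runs can agree below $N+1$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) By \eqref{eq:h}, the hypothesis implies $h<4\delta^2$. Suppose $\nu\ge2$, and take two runs that agree below $j$. Denote their $j$-th memories by $w_t$ and $w'_t$, and let $s_t=\|G_t(w_{t-1})-G_t(w'_{t-1})\|$.

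If $s_t\le2\delta$, we perturb both points to their midpoint, and the memories coincide. Otherwise we move each point by $\delta$ toward the other. Since projections are non-expansive, Lemma \ref{lem:nonexp} gives
\[
s_{t+1}^2\le(s_t-2\delta)^2+h\le s_t^2-(4\delta^2-h).
\]
The second case can therefore occur only finitely many times in a row. By induction on $j$, the two runs can be made to agree below $N+1$, a contradiction.

(b) Let $I$ be a set of runs that agrees below $j$. Choose a reference run in $I$ and leave it unperturbed. For any other run in $I$, define $s_t$ as above relative to the reference, and move its point by $\min\{\delta,s_t\}$ toward the reference point. Then
\[
s_{t+1}^2\le(s_t-\delta)_+^2+h.
\]
Put $R=\delta+h/(2\delta)$. If $s_t\ge R$, the right side is at most $s_t^2-2\delta R+\delta^2+h=s_t^2-\delta^2$. If $s_t\le R$, it is at most $(R-\delta)^2+h=R^2-\delta^2$. So at some time $t$ the points $G_t(w_{t-1})$ of all runs in $I$ lie in one ball of radius $R$.

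By the volume bound, this ball has a $\delta$-net of size at most $(1+2R/\delta)^{d_j}=(3+h/\delta^2)^{d_j}$. At time $t$ we use the perturbations to round each point to the net, and we keep the runs sent to the most popular net point. After $\omega$ further steps, at least $|I|(3+h/\delta^2)^{-d_j}$ runs agree below $j+1$.

Starting from all $\nu$ runs, we end with at least $\nu(3+h/\delta^2)^{-d}$ runs that agree below $N+1$. This number is at most $1$. The claim follows from \eqref{eq:h}.
\end{proof}

\subsection{Proofs on Tracking with a Single Convex Memory}

We prescribe gradients at finitely many points by taking a maximum of convex pieces, and then smooth the result. This device is standard in oracle lower bounds \cite{guzman}. We use the following facts about the Moreau envelope \cite[Chapter 12]{bauschke}. If $\phi$ is convex and $K$-Lipschitz, then
\[
\phi_\theta(w)=\min_z\Big\{\phi(z)+\frac{\|z-w\|^2}{2\theta}\Big\}
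\]
is convex, and its gradient is $1/\theta$-Lipschitz with norm at most $K$. Moreover, $\nabla\phi_\theta(w)=\nabla\phi(z)$ whenever $\phi$ is differentiable at $z$ and $z+\theta\nabla\phi(z)=w$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let $\epsilon=10/\sqrt\kappa$, $\rho=10/\kappa$ and $\theta=4/\kappa$. Thus $\epsilon^2/2=5\rho$ and $\rho\le1/20$. We first construct a memory with step size $1$ and tolerance $\theta$.

\emph{The code.} Let $d'=\lfloor d/2\rfloor$. A maximal $\epsilon$-separated subset of the ball of radius $1/\sqrt2$ in $\R^{d'-1}$ is an $\epsilon$-net of that ball. Its size is therefore at least
\[
(\sqrt2\,\epsilon)^{-(d'-1)}=(\kappa/200)^{(d'-1)/2}\ge n.
\]
Lift $n$ of its points by $z\mapsto(z,\sqrt{1-\|z\|^2})$. This gives $\epsilon$-separated unit vectors $z_1,\dots,z_n\in\R^{d'}$ with nonnegative inner products. For $q\in Q$ define
\[
c_{(q,0)}=(z_q,0),\qquad c_{(q,1)}=(0,z_q),
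\]
with an extra zero coordinate if $d$ is odd. Distances between distinct code points lie in $[\epsilon,\sqrt2]$.

Fix a token $x$. For $a=(q,i)$ put $a^+=(\pi_x(q),1-i)$ and $g_a=c_a-c_{a^+}$. Since $c_{a^+}\perp c_a$, we have $\|g_a\|=\sqrt2$. For $a'\ne a$,
\begin{equation}\label{eq:margin}
\langle g_a,c_{a'}-c_a\rangle=\langle c_a,c_{a'}\rangle-1-\langle c_{a^+},c_{a'}\rangle\le-\tfrac12\|c_a-c_{a'}\|^2\le-5\rho.
\end{equation}

\emph{The loss.} Let $H(u)=\|u\|^2/2$ for $\|u\|\le\rho$ and $H(u)=\rho\|u\|-\rho^2/2$ otherwise. Define
\[
\phi(w)=\max_a\big\{\langle g_a,w-c_a\rangle+H(w-c_a)\big\},\qquad\ell_x=(1+\theta)\phi_\theta.
\]
The function $\phi$ is convex and $(\sqrt2+\rho)$-Lipschitz. Consider a point $c_a+u$ with $\|u\|\le\rho$. The term with index $a$ is at least $-\sqrt2\rho$. By \eqref{eq:margin}, every other term is at most
\[
-5\rho+\sqrt2\rho+\rho(\sqrt2+\rho)<-\sqrt2\rho.
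\]
Hence $\nabla\phi(c_a+u)=g_a+u$ for $\|u\|<\rho$.

Now let $\|w-c_a\|\le\theta$ and take $u=(w-c_a-\theta g_a)/(1+\theta)$. Then $\|u\|\le(1+\sqrt2)\theta<\rho$ and $c_a+u+\theta(g_a+u)=w$. It follows that
\[
\nabla\ell_x(w)=(1+\theta)(g_a+u)=g_a+w-c_a=w-c_{a^+}.
\]
One gradient step thus maps the whole ball of radius $\theta$ around $c_a$ to the point $c_{a^+}$. Started at $c_{(q_0,0)}$, the perturbed memory is always within $\theta$ of the correct code point. Since $2\theta<\epsilon$, the nearest code point gives the state.

\emph{Smoothness and scaling.} For $r=\|w-w'\|>0$,
\[
\|\nabla\ell_x(w)-\nabla\ell_x(w')\|\le(1+\theta)\min\{2(\sqrt2+\rho),\,r/\theta\}\le4\min\{1,r/\theta\}\le4(r/\theta)^\alpha.
\]
Let $s=\delta/\theta=\kappa\delta/4$, and use the loss $(s^2/\eta)\,\ell_x(w/s)$ with step size $\eta$. This magnifies the dynamics by the factor $s$, so the tolerance becomes $\delta$. The H\"older parameter becomes
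\[
\frac{4s^{1-\alpha}}{\eta\theta^\alpha}=\frac{\kappa\delta^{1-\alpha}}\eta=L,
\]
and the memory has norm at most $s+\delta\le\kappa\delta/2$.
\end{proof}

The remaining constructions spend several steps on one transition. They keep up with the input through the following \emph{block scheme}, which we take from \cite{peng,siems}.

Divide time into blocks of length $m$ and use the window $\omega=2m$. During a block, the controls may depend on the composite transition $\pi:Q\to Q$ of the preceding block. Blank symbols act as the identity. It suffices to build a memory with two properties:
\begin{enumerate}[label=(\roman*)]
\item if it enters a block with a code of $q$, it leaves with a code of $\pi(q)$;
\item the state $\pi(q)$ can be read from it after every step of the block.
\end{enumerate}
Indeed, if the memory starts with a code of $q_0$, then $\pi(q)$ is always the state at the start of the current block. The output applies the tokens of the current block to it.

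We encode $q$ by $b(q)=2e_q-\one\in\{-1,1\}^n$. This code satisfies
\begin{equation}\label{eq:code}
b_i(\pi(q))=\sum_{l\in\pi^{-1}(i)}\big(b_l(q)+1\big)-1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $\gamma=\eta L-1>1$. The map $w\mapsto w-\nabla\phi(w)$ is an admissible update whenever $\phi$ is convex and $\nabla\phi$ is $(1+\gamma)$-Lipschitz. This class is preserved by $\phi\mapsto s^2\phi(\cdot/s)$, so it is enough to achieve some positive tolerance.

Choose an odd block length $m$ with $\gamma^{m-1}>n+1$. Write $w=(X,Y)\in\R^n\times\R^n$, and suppose the memory enters a block within $\delta$ of $(b(q),0)$. Let $P$ be the matrix with $Pe_l=e_{\pi(l)}$, so that $\|P\|^2\le n$. The first step uses
\[
\phi(X,Y)=\frac{\|Y-P(X+\one)+\one\|^2}{2(n+1)},
\]
whose gradient is $1$-Lipschitz. In the absence of errors, \eqref{eq:code} shows that this step produces $Y=b(\pi(q))/(n+1)$.

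The other $m-1$ steps use the separable convex function with gradient $(X,\,Y+\clip(\gamma Y))$, where $\clip$ truncates each coordinate to $[-1,1]$. Each of them maps $(X,Y)$ to $(0,-\clip(\gamma Y))$. Without errors, $i$ such steps give
\[
Y=(-1)^i\min\Big\{1,\frac{\gamma^i}{n+1}\Big\}\,b(\pi(q)).
\]
In the last step, every argument of $\clip$ has absolute value $\min\{\gamma,\gamma^{m-1}/(n+1)\}>1$.

All these maps are continuous, and there are finitely many pairs $(q,\pi)$. So for small $\delta$ the signs of $Y$ are unaffected by the errors, and the last truncation is still active in every coordinate. The signs give property (ii). The memory leaves the block within $\delta$ of $(0,b(\pi(q)))$, which gives (i) once the roles of $X$ and $Y$ are exchanged in the next block.
\end{proof}

\subsection{Proofs on Tracking with the \texorpdfstring{$\ell_p$}{lp} Delta Rule}

In this subsection $\alpha=p-1$ and $\chi=2-p\in(0,1]$. The update \eqref{eq:lp} has two scaling symmetries:
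\begin{enumerate}[label=(S\arabic*)]
\item dividing a key and its value by $s$, and multiplying the step size by $s^p$, leaves the update unchanged;
\item multiplying the initial memory, the values and the perturbations by $s$, and the step sizes by $s^\chi$, multiplies the trajectory by $s$.
\end{enumerate}
We may therefore work with convenient keys and step sizes and rescale at the end.

\begin{proof}[Proof of Theorem \ref{thm:lp}(a)]
We use the block scheme with $m=n$. Set
\[
E=\frac\chi{4n},\qquad\zeta=\frac{\chi E}8,\qquad B=\frac{4n}\zeta=\frac{128n^2}{\chi^2},\qquad\delta_0=\frac{\chi^2}{64n^{5/2}}.
\]
We first achieve tolerance $\delta_0$ with step size $B$. The $\ell_1$ norms of the perturbations in one block then sum to at most $n\sqrt{3n}\,\delta_0\le\zeta$.

\emph{The controls.} The memory consists of three registers $X,Y,Z\in\R^n$. The gate is $1/B$ at the first step of a block and $1$ at the other steps. At step $i$ of the block, the key $k_i$ has entry $-1$ at $Y_i$, entry $+1$ at $X_l$ for each $l\in\pi^{-1}(i)$, and zeros elsewhere. The value is $v_i=1-|\pi^{-1}(i)|$. The residual at this step is
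\[
r_i=\sum_{l\in\pi^{-1}(i)}(X_l+1)-1-Y_i.
\]
The step adds $B\psi(r_i)$ to $Y_i$ and subtracts the same amount from each $X_l$ with $l\in\pi^{-1}(i)$. In the next block, the registers $(Y,Z,X)$ take the roles of $(X,Y,Z)$. The controls thus depend only on $\pi$ and $t\bmod3n$.

\emph{The invariant.} We claim that, just after the gate at the start of each block,
\begin{equation}\label{eq:inv}
\|X-b(q)\|_1\le E,\qquad\|Y\|_1\le\zeta,\qquad\|Z\|_1\le3n.
\end{equation}
This holds in the first block if $w_0=(B\,b(q_0),0,0)$. Assume it holds in some block, and write $b'=b(\pi(q))$.

The keys $k_1,\dots,k_n$ have disjoint supports. Before step $i$, the coordinates in the support of $k_i$ have therefore been changed only by perturbations. Each coordinate enters at most one residual, so \eqref{eq:code} gives
\begin{equation}\label{eq:res}
\sum_{i=1}^n|r_i-b'_i|\le E+2\zeta=(1+\chi/4)E\le\chi/2.
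\end{equation}
For $|r|\ge1-\chi/2$ we have
\[
0\le\psi'(r)=(1-\chi)|r|^{-\chi}\le\frac{1-\chi}{1-\chi/2}\le1-\chi/2.
\]
Since $\psi(\pm1)=\pm1$, it follows that
\[
\sum_{i=1}^n|\psi(r_i)-b'_i|\le(1-\chi/2)(1+\chi/4)E\le(1-\chi/4)E.
\]
In particular $|\psi(r_i)|\le2$. At the end of the block we obtain
\begin{align*}
\|Y/B-b'\|_1&\le(1-\chi/4)E+2\zeta/B\le E,\\
\|Z/B\|_1&\le(3n+\zeta)/B\le\zeta,\\
\|X/B\|_1&\le(n+E+\zeta)/B+2n\le3n.
\end{align*}
This is \eqref{eq:inv} for the next block. It proves property (i), and also that the memory is bounded.

\emph{Reading the state.} After step $i$, estimate $b'_l$ by $\hat b_l=Y_l/B$ if $l\le i$, and by $\hat b_l=\langle k_l,w\rangle-v_l$ if $l>i$. The errors in the first group sum to at most $E$. As in \eqref{eq:res}, those in the second group sum to at most $2E$. Hence
\[
\Big|\sum_{l=1}^nl\,\hat b_l-\Big(2\pi(q)-\frac{n(n+1)}2\Big)\Big|\le3nE\le\frac34.
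\]
The sum is a known affine function of $w$, so one linear query determines $\pi(q)$. This proves (ii).

\emph{Rescaling.} We have $\|k_i\|^2\le n+1$. By (S1) and (S2), keys of norm at most $1$ achieve tolerance $\delta$ with the step size
\[
B(n+1)^{p/2}(\delta/\delta_0)^\chi\le\frac{128n^2}{\chi^2}\cdot2n\cdot64n^{5/2}\chi^{-2\chi}\cdot\delta^\chi\le\frac{2^{16}n^6}{\chi^2}\,\delta^\chi,
\]
where we used $\chi^{-2\chi}\le e^{2/e}<4$. For the stated $\delta$, the right side equals $\eta$.
\end{proof}

For part (b), the window and the position must themselves be computed by perturbed $\ell_p$ memories. We use two standard facts about maps of $\R$ applied in cyclic order. Call a periodic orbit \emph{attracting} if the maps are $C^1$ near its points and the product of their derivatives over a period has modulus less than $1$.

First, a trajectory started on an attracting orbit stays arbitrarily close to it for all time, provided the perturbations are small enough. Second, an attracting orbit persists, with nearby points, under small $C^1$ changes of the maps. Both facts hold because the period map is a contraction of every small interval centered at an orbit point into its interior.

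\begin{lemma}\label{lem:clock}
Let $1\le p<2$, $\omega\ge1$ and $M\ge2$. There is a plain stack of three bounded scalar $\ell_p$ memories, with bounded step sizes and positive tolerance, whose values at time $t$ determine the last $\omega$ tokens and $t\bmod M$.
\end{lemma}

\begin{proof}
All keys equal $1$.

\emph{The window.} Identify $\Sigma$ with $\{1,\dots,S\}$ and the blank with $0$. Start at $w_0=0$. Use the gate $\lambda=1/(2S+2)$, a large value $V$, and the step size $x_tV^{-\alpha}$. Then
\[
w_t=\lambda w_{t-1}+x_t(1-\lambda w_{t-1}/V)^\alpha+\xi_t.
\]
Let $\epsilon=\lambda^\omega/10$. For large $V$ and $|\xi_t|\le\epsilon/2$, this differs from $\lambda w_{t-1}+x_t$ by at most $\epsilon$ whenever $|w_{t-1}|\le2S+1$. By induction, $w_t$ is within $2\epsilon$ of $\sum_{i\ge0}\lambda^ix_{t-i}\in[0,2S]$. If the most recent difference between two histories is at lag $i<\omega$, their sums differ by at least
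\[
\lambda^i\Big(1-\frac{S\lambda}{1-\lambda}\Big)\ge\frac{\lambda^i}2>4\epsilon.
\]
So $w_t$ determines the window.

\emph{The parity of $t$.} The gate $1/2$, the value $0$ and the step size $3\cdot2^{\alpha-1}$ give the map $w\mapsto w/2-\frac32\psi(w)$. It exchanges $1$ and $-1$, with derivative $(1-3\alpha)/2\in(-1,1)$ at both points. This orbit is attracting.

\emph{The position modulo $M$ for $p=1$.} Take gate and step size $1/2$. In the variable $z=w+1$, the update is $z\mapsto z/2$ above a threshold and $z\mapsto z/2+1$ below it, as in the neuron model of \cite{nagumo}. The value $v$ sets the threshold freely. Let $z_i=2^{-i}/(1-2^{-M})$ for $0\le i<M$, and place the threshold strictly between $z_{M-1}$ and $z_{M-2}$. These $M$ points form an attracting orbit.

\emph{The position modulo $M$ for $1<p<2$.} We use the parity memory to alternate between two updates whose composition imitates a quadratic map.

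There is a real $c$ for which $0$ has exact period $M$ under $z\mapsto z^2+c$. To see this classical fact, let $P_j(c)$ be the $j$-th iterate of $0$, and let $c_j$ be its smallest real root. Then $c_1=0$ and $c_2=-1$. For $j\ge2$ we have $P_{j+1}(c_j)=c_j<0$, while $P_{j+1}(c)\to+\infty$ as $c\to-\infty$. Thus $c_{j+1}<c_j$, and $c=c_M$ is a root of no earlier $P_j$. The orbit contains the critical point $0$, so it is attracting.

Let $f(r)=r-\psi(r)$ and $r_0=\alpha^{1/(1-\alpha)}$. Then $f'(r_0)=0$ and $a:=f''(r_0)/2>0$. Given $\beta>0$, choose $R>0$ with $\frac12-\alpha R^{\alpha-1}=-\beta$, and put
\[
g(z)=z/2-\psi(R+z)+R^\alpha.
\]
This function is smooth near $0$, with $g(0)=0$ and $g'(0)=-\beta$. For $\epsilon>0$, the maps
\[
F_1(w)=w-\epsilon^{1-\alpha}\psi(w-v_1)=v_1+\epsilon f\Big(\frac{w-v_1}\epsilon\Big),\qquad F_2(w)=\frac w2-\psi(w-v_2)
\]
are both of the form \eqref{eq:lp}. Let $w_*=v_1+\epsilon r_0$ and $v_2=F_1(w_*)-R$. Then
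\[
F_2F_1(w_*+\epsilon r)-w_*=o+g\big(\epsilon(f(r_0+r)-f(r_0))\big),\qquad o=\tfrac12F_1(w_*)-R^\alpha-w_*.
\]
The offset $o$ is an affine function of $v_1$ with slope $-1/2$, so we can arrange $o=-\epsilon c/(a\beta)$. In the variable $z$ defined by $w=w_*-\epsilon z/(a\beta)$, the map $F_2F_1$ becomes
\[
z\mapsto c-\frac{a\beta}\epsilon\,g\Big(\epsilon\Big[f\Big(r_0-\frac z{a\beta}\Big)-f(r_0)\Big]\Big).
\]
Fix a compact interval containing the quadratic orbit in its interior. For large $\beta$, the displayed map converges in $C^1$ on this interval, as $\epsilon\to0$, to
\[
z\mapsto c+a\beta^2\Big[f\Big(r_0-\frac z{a\beta}\Big)-f(r_0)\Big].
\]
By Taylor's theorem, this map in turn converges in $C^1$ to $c+z^2$ as $\beta\to\infty$.

For a large $\beta$ and then a small $\epsilon$, the map $F_2F_1$ therefore has an attracting orbit with $M$ distinct points. Their images under $F_1$ are also distinct, because $F_2$ sends them to distinct points. Started on this orbit, the memory and the parity of $t$ together determine $t\bmod2M$.
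\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lp}(b)]
Apply Lemma \ref{lem:clock} with $\omega=2n$ and $M=3n$. By (S2), each scalar memory can be rescaled so that its step sizes are at most $\eta$. Its tolerance is then a positive multiple of $\eta^{1/\chi}$. These memories supply the window and the position needed by the memory of part (a). The tolerance of the stack is at least the smallest of the four tolerances.
\end{proof}

\subsection{Proofs on Tracking under Gaussian Noise}

The next lemma is the Kullback--Leibler case of a bound in \cite{bravo}, which extends privacy amplification by iteration \cite{feldman} to approximately non-expansive maps. We include its short proof.

\begin{lemma}\label{lem:kl}
Let $G_1,\dots,G_T$ be fixed maps satisfying the inequality of Lemma \ref{lem:nonexp}. Let $\mu$ and $\mu'$ be the laws after $T$ steps of $w_t=\proj_\W(G_t(w_{t-1})+\xi_t)$, with independent $\xi_t\sim\mathcal N(0,\sigma^2I)$, from starting points $w_0$ and $w'_0$ at distance at most $D$. Then
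\[
\KL(\mu\,\|\,\mu')\le\frac{D^2/T+h(1+\log T)}{2\sigma^2}.
\]
\end{lemma}

\begin{proof}
Define $z_0=w'_0$ and
\[
z_t=\proj_\W\big(G_t(z_{t-1})+\xi_t+a_t\big),\qquad a_t=\frac{G_t(w_{t-1})-G_t(z_{t-1})}{T-t+1}.
\]
Then $z_T=w_T$, and $a_t$ is determined by the earlier shifted noises $\xi_s+a_s$, $s<t$. The chain rule and the data processing inequality give $\KL(\mu\|\mu')\le\E\sum_t\|a_t\|^2/(2\sigma^2)$.

For $i=T-t+1$ write $s_i=\|G_t(w_{t-1})-G_t(z_{t-1})\|$. Then $s_T^2\le D^2+h$ and $s_{i-1}^2\le(1-1/i)^2s_i^2+h$ for $i\ge2$. The latter inequality rearranges to
\[
\frac{s_i^2}{i^2}\le\frac{s_i^2}i-\frac{s_{i-1}^2}{i-1}+\frac h{i-1}.
\]
Summing over $i=2,\dots,T$ and adding $s_1^2$ yields $\sum_t\|a_t\|^2\le D^2/T+h\sum_{i=1}^T1/i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
(a) Take two inputs $x^{(1)}y$ and $x^{(2)}y$ that witness $\nu(\A)\ge2$. By taking a shortest path in $Q\times Q$, we may assume that the prefixes have length less than $n^2$. After the prefixes and $\omega$ further steps, we couple the two runs in rounds of length $T+\omega$.

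Suppose that the runs agree below $j$ at the start of a round. Give all memories other than $j$ the same noise in both runs. Conditionally on this noise, both runs apply the same fixed maps to memory $j$. Couple its first $T$ noise vectors so that its two values after $T$ steps are maximally coupled, and use common noise in the last $\omega$ steps. The conditional marginals are always the same product Gaussian, so each run has the correct law.

By Lemma \ref{lem:kl} and the choice of $T$, the divergence between the two values is at most $\frac12+\frac h{2\sigma^2}(2+\log T)$. The Bretagnolle--Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\KL}$ \cite[Lemma 2.6]{tsybakov} shows that the round ends with agreement below $j+1$ with probability at least $1/(4K)$, where $K=(e^2T)^{h/(2\sigma^2)}$.

The expected number of rounds until agreement below $N+1$ is therefore at most $4NK$. By Markov's inequality, after $\lceil16NK\rceil$ rounds the outputs differ with probability at most $1/4$. If each were correct with probability at least $2/3$, they would differ with probability at least $1/3$. Hence
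\[
\tau\le n^2+\omega+\lceil16NK\rceil(T+\omega)\le n^2+18NK(T+\omega).
\]

(b) Here $\kappa=400$ and $n\le2^{(d-3)/4}$, so Theorem \ref{thm:lower}(a) applies. As long as all perturbations have norm at most $\delta$, its memory is correct and stays in the ball of radius $200\delta$. Since $\delta\ge\sigma\sqrt d+\delta/2$, Gaussian concentration gives $\mathbb P(\|\xi_t\|>\delta)\le\exp(-\delta^2/(8\sigma^2))$. A union bound over time finishes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Convexity of the inner loss does not prevent robust state tracking. A convex memory can correct perturbations of size $\delta$ once its step size reaches the order $\delta^{1-\alpha}/L$, and not before. For smooth losses the threshold is exactly the stability limit $2/L$. For non-smooth losses every step size gives a positive tolerance, and for $\kappa\ge400$ the capacity is $\Theta(d\log\kappa)$ bits. The gated delta rule gains the ability to track every automaton robustly as soon as the exponent of its loss falls below $2$.

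Some questions remain. For $\alpha<1$ we have located the value of $\kappa$ at which all automata become trackable only between $2$ and $200$, and we have not found the leading constant of the capacity. The dependence on $n$ in Theorem \ref{thm:lp} is probably far from optimal. The upper bounds do not cover momentum or non-convex inner models. Finally, our results concern what these layers can represent. Whether training finds the error-correcting solutions is a separate problem.

\bigskip
\textbf{Appendix: Proof of Lemma \ref{lem:nonexp}}

\medskip
The gate does not increase distances, and $h$ is nondecreasing in $\eta$. We may therefore assume $\lambda=1$ and $\eta'=\eta$. With $g=\partial\ell(w)-\partial\ell(w')$,
\[
\|G(w)-G(w')\|^2-\|w-w'\|^2=\eta^2\|g\|^2-2\eta\langle g,w-w'\rangle.
\]
If $\alpha=0$, convexity gives $\langle g,w-w'\rangle\ge0$, so the right side is at most $\eta^2L^2=h$.

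Let $\alpha>0$. The function $F=\ell-\langle\nabla\ell(w'),\cdot\rangle$ is minimized at $w'$, and $\nabla F(w)=g$. By H\"older smoothness, for every $z$,
\[
F(w')\le F(w+z)\le F(w)+\langle g,z\rangle+\frac L{1+\alpha}\|z\|^{1+\alpha}.
\]
Minimizing over $z$ gives $F(w)-F(w')\ge\frac\alpha{1+\alpha}L^{-1/\alpha}\|g\|^{(1+\alpha)/\alpha}$. Adding the corresponding inequality with $w$ and $w'$ exchanged, we get
\[
\langle g,w-w'\rangle\ge\frac{2\alpha}{1+\alpha}L^{-1/\alpha}\|g\|^{\frac{1+\alpha}\alpha}.
\]
The increase in squared distance is thus at most
\[
\sup_{s\ge0}\Big\{\eta^2s^2-\frac{4\alpha\eta}{1+\alpha}L^{-1/\alpha}s^{\frac{1+\alpha}\alpha}\Big\}.
\]
For $\alpha=1$ and $\eta L\le2$, the supremum is $0$. For $\alpha<1$ it is attained at $s=(\eta/2)^{\alpha/(1-\alpha)}L^{1/(1-\alpha)}$, where it equals $\frac{1-\alpha}{1+\alpha}\eta^2s^2=h$. \qed

\end{document}
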